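# CONSTANT POTENTIAL PRIMAL-DUAL ALGORITHMS: A STRONGLY POLYNOMIAL NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polygonal path that stays in a neighborhood of the central path of a linear program may need exponentially many segments. We show that this obstruction disappears when the neighborhood is replaced by a contour of Tunçel's potential function or of the Tanabe-Todd-Ye potential function. Take any linear program with real data, $m$ equations, $n$ variables, and primal and dual interior solutions. For any normalized potential parameter $0<\rho<1$ and any interior starting point of centrality at most $1/2$, we give a constant potential algorithm that never crosses the contour and reaches an exact optimal solution in $O(mn\log(2m)/\rho)$ steps. Its directions come from auxiliary linear programs, so this is a bound on steps and not a new bound on the arithmetic cost of linear programming. For each fixed $\rho\in(0,1)$, $\Omega(n^2)$ steps are necessary in the worst case, whatever directions are used. For Tunçel's function, exponentially many steps can be necessary if the potential may never rise along a step.

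**Keywords:** Linear programming, interior point methods, potential function, strong polynomiality, straight line complexity.

## 1 Introduction

In this paper we ask how many straight steps are needed to solve a linear program without crossing a contour of a potential function. For an interior primal-dual pair $z=(x,s)$ put $\mu(z):=x^Ts/n$, and consider the centrality measures

$$\delta_\infty(z):=\frac{\min_j x_js_j}{\mu(z)},\qquad \delta_R(z):=\frac{(\prod_j x_js_j)^{1/n}}{\mu(z)}.$$

Following an idea of Mizuno and Nagasawa [MN92], Tunçel [Tu92] attached to each centrality measure $\delta$ the *compatible* potential function

$$\psi(z;\rho):=\rho\log\mu(z)-\log\delta(z),$$

and studied algorithms whose steps keep $\psi$ constant. The measure $\delta_\infty$ gives his function $\psi_\infty$. The measure $\delta_R$ gives a function $\psi_R$ which, up to scaling and an additive constant, is the Tanabe-Todd-Ye function $(n+n\rho)\log x^Ts-\sum_j\log x_js_j$ (see [Ta87], [TY90]). The usual parameter for the latter corresponds to $\rho=1/\sqrt n$. Tunçel concluded that contours allow an algorithm more freedom than the neighborhoods $\{\delta\ge\pi\}$ do. We determine how much more.

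Neighborhoods are now well understood. Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18] proved that a polygonal path in a wide neighborhood may need $2^{\Omega(n)}$ segments, however its directions are computed. This was extended to all self-concordant barriers [AGV22] and to Markov decision processes [KV26]. The least number of segments also governs, up to a polynomial factor, the iteration count of the method of [ADLNV22]. Strongly polynomial bounds on this number hold for special classes, such as well-conditioned matrices [VY96] and matrices with two nonzeros per column [DKNOV24].

We prove that the contours of $\psi_\infty$ and $\psi_R$ admit a strongly polynomial bound for *every* linear program with interior solutions. To our knowledge no such bound was known. For starting points with $\delta=1/2$ and large $n$, the worst-case number of segments needed to reach an optimal solution inside the contour is as follows.

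| Parameter | Lower bound | Upper bound |
|---|---|---|
| $\rho=0$ (a neighborhood) | $2^{\Omega(n)}$ [ABGJ18] | |
| $1/\mathrm{poly}(n)\le\rho\le1/8$ | $\Omega(n^2/(\rho\log(1/\rho)))$ | $O(n^2\log n/\rho)$ |
| fixed $\rho\in(0,1)$ | $\Omega(n^2)$ | $O(n^2\log n)$ |
| $\rho\ge1$ (elementary) | $1$ | $1$ |

For the usual Tanabe-Todd-Ye function the answer is therefore $n^{5/2}$, up to a factor $O(\log n)$ in either direction. We also show that the rule of returning to the contour is essential for $\psi_\infty$ with $\rho<1$: a path along which this function never rises may need exponentially many segments. The two remaining examples in [Tu92], built on two-sided neighborhoods, need exponentially many segments for every $\rho$.

The upper bound rests on the fact that the duality gaps of the vertices occupy only $O(mn\log 2m)$ doubly exponential scales. This is a nonlinear analogue of a lemma of Goemans (see Radzik [Ra92]), and we prove it by a pigeonhole argument of Siegel's type. Inside a contour, one scale can be passed in $O(1/\rho)$ steps, and any run of empty scales in one step. The latter step uses the splitting of the variables on straight parts of the central path, which is familiar from [VY96] and [ADLNV22]. Our lower bounds use the folding construction of [ABGJ18], read as an approximation of the square root as in [KV26]. We combine it with a two-level table, a device also used for memorization in neural networks [YSJ19].

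Like Natura's bound on circuit diameters [Na26], our upper bound is a statement about the geometry of linear programs. Each direction is found by solving a linear program. A strongly polynomial algorithm for that task has recently been announced by OpenAI (see [SP26]). We do not use that result, and we do not give another proof of it.

## 2 A Constant Potential Algorithm

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$, and consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F$ be the polyhedron of feasible pairs $z=(x,s)$. We assume that the set $\mathcal F_o$ of its strictly positive points is nonempty. We write $X$ and $S$ for the diagonal matrices of $x$ and $s$.

The function $\mu=(c^Tx-b^Ty)/n$ is affine on $\mathcal F$, and its zeros are the optimal solutions. For $z,z'\in\mathcal F$ we have $(x-x')^T(s-s')=0$, that is,

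$$x^Ts'+(x')^Ts=n\,(\mu(z)+\mu(z')).\tag{1}$$

Taking $z'\in\mathcal F_o$ shows that the sublevel sets of $\mu$ in $\mathcal F$ are compact. For every $\mu>0$ there is a *central point* in $\mathcal F_o$ with $x_js_j=\mu$ for all $j$ (see [Meg88]).

Let $M$ denote either the minimum or the geometric mean of the entries of a nonnegative vector. Put $\delta(z):=M(Xs)/\mu(z)$, and let $\psi$ be the compatible potential function. In both cases $M$ is continuous, nondecreasing, positively homogeneous and superadditive. It also satisfies $M(\sqrt w)=\sqrt{M(w)}$, where roots of vectors are taken componentwise.

Fix $\rho>0$ and $z^0\in\mathcal F_o$. Put $\pi_0:=\delta(z^0)$ and $\bar\mu:=\mu(z^0)\pi_0^{-1/\rho}$, and define

$$\mathcal L:=\{z\in\mathcal F: M(Xs)\ge \mu(z)^{1+\rho}/\bar\mu^{\rho}\}.$$

This closed set consists of the optimal solutions and the interior points with $\psi(z;\rho)\le\psi(z^0;\rho)$. The *contour* is the part of $\mathcal L$ where the defining inequality is tight. At its nonoptimal points we have the relation of [Tu92, Corollary 4.1]:

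$$\delta(z)=(\mu(z)/\bar\mu)^\rho.\tag{2}$$

If $z^*$ is optimal and $\lambda\in[0,1]$, then the products $x_js_j$ at $\lambda z^0+(1-\lambda)z^*$ are at least $\lambda^2$ times those at $z^0$, while $\mu$ is multiplied by $\lambda$. So for $\rho\ge1$ the segment $[z^0,z^*]$ lies in $\mathcal L$. From now on, $0<\rho<1$.

The full affine scaling step from $z$ leads to a point $z'$ with $Sx'+Xs'=Xs$, which is in general not nonnegative. We insist on nonnegativity and relax the equation. For $q\in\mathbb R^n$ consider the linear program

$$Q(q):\qquad \min\{\mu(z'): z'\in\mathcal F,\ \ Sx'+Xs'\ge q\}.$$

**Algorithm:**

> Given $z^0\in\mathcal F_o$ with $\pi_0<1$, set $z:=z^0$.
>
> While $\mu(z)>0$ do
>
> 1. Put $q^{\rm I}:=2\sqrt{M(Xs)\,Xs}$ and $q^{\rm II}:=(1-\rho/2)Xs$.
> 2. For each $q\in\{q^{\rm I},q^{\rm II}\}$, find an optimal solution $z'$ of $Q(q)$ and the largest $\alpha\ge0$ such that $[z,\,z+\alpha(z'-z)]\subseteq\mathcal L$.
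> 3. Of the two endpoints, let $z^+$ be one with the smaller value of $\mu$. Set $z:=z^+$.
>
> end

We check that the algorithm is well defined. By the arithmetic-geometric mean inequality, the central point with parameter $M(Xs)=\delta(z)\mu(z)$ is feasible for $Q(q^{\rm I})$. The midpoint of $z$ and an optimal solution is feasible for $Q(q^{\rm II})$. Since $\delta(z)\le\pi_0<1$ by (2), both programs have optimal value less than $\mu(z)$, and both step sizes are finite. An endpoint at which the inequality defining $\mathcal L$ is strict would be interior, and the step could be extended. Hence every iterate lies on the contour.

## 3 The Duality Gaps of the Vertices

We first show that rational functions of low degree in a fixed set of real numbers cannot take many values on different doubly exponential scales.

**Lemma 3.1.** *Let $P_1,Q_1,\dots,P_k,Q_k$ be integer polynomials in $N\ge1$ variables. Suppose each has degree at most $D\ge1$, and the absolute values of its coefficients sum to at most $H$. Let $\zeta\in\mathbb R^N$ be such that the numbers $r_i:=P_i(\zeta)/Q_i(\zeta)$ are defined and satisfy*

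$$0<r_1\le1/2,\qquad 0<r_{i+1}\le r_i^2\quad(1\le i<k).$$

*Then $k\le4N\log_2(24D)+4\log_2\log_2(6H)$.*

**Proof:** We may assume $k\ge\max\{4,N\}$. By induction, $r_i\le\frac12r_1\cdots r_{i-1}$ for all $i$. For $I\subseteq\{1,\dots,k\}$ put $r_I:=\prod_{i\in I}r_i$. If $I\ne J$ and the largest element $i$ of their symmetric difference belongs to $I$, then

$$\frac{r_I}{r_J}\le\frac{r_i}{r_1\cdots r_{i-1}}\le\frac12.$$

So each of the $2^k$ numbers $r_I$ exceeds the sum of all the smaller ones. It follows that the $2^{2^k}$ sums of subfamilies of these numbers are distinct.

The polynomial $R_I:=\prod_{i\in I}P_i\prod_{i\notin I}Q_i$ has the value $r_I\prod_iQ_i(\zeta)$ at $\zeta$. Hence the $2^{2^k}$ sums of subfamilies of the $R_I$ are distinct polynomials. Each has degree at most $kD$ and integer coefficients of absolute value at most $(2H)^k$. There are at most $(6H)^k$ choices for each coefficient, so

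$$2^k\le k\log_2(6H)\binom{kD+N}{N}\le k\log_2(6H)\left(\frac{6kD}{N}\right)^N.$$

Now take logarithms, and use $\log_2k\le k/2$ and $\log_2(k/N)\le k/(4N)+2$. This gives $k/4\le N\log_2(24D)+\log_2\log_2(6H)$. □

For a nonoptimal $z\in\mathcal F$ define

$$\tau(z):=\log_2(\bar\mu/\mu(z)).$$

For an integer $p\ge0$, we say that $z$ is in *stage* $p$ if $2^p\le\tau(z)<2^{p+1}$. A stage is *occupied* if it contains a vertex of $\mathcal F$.

**Proposition 3.1.** *The number $K$ of occupied stages is $O(mn\log2m)$, with an absolute implied constant.*

**Proof:** A vertex $z$ of $\mathcal F$ is a pair of basic solutions. So for two bases $B$ and $B'$ we have

$$n\mu(z)=c_B^TA_B^{-1}b-c_{B'}^TA_{B'}^{-1}b,\qquad c_B^TA_B^{-1}b=-\det\begin{pmatrix}A_B&b\\c_B^T&0\end{pmatrix}\Big/\det A_B .$$

Let $\zeta$ list the entries of $A,b,c$ and the number $n\bar\mu$. Then $\mu(z)/\bar\mu$ is a quotient of integer polynomials in $\zeta$, with

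$$N=(m+1)(n+1),\qquad D=2m+1,\qquad H=2((m+1)!)^2.$$

List the occupied stages in increasing order, and choose a vertex from every second one. The chosen values of $\tau$ are at least $1$, and each is at least twice the previous one. Hence Lemma 3.1 applies to the $\lceil K/2\rceil$ numbers $\mu(z)/\bar\mu=2^{-\tau(z)}$. □

## 4 Analysis and Convergence Results

In this section $z$ is a nonoptimal iterate, $\mu:=\mu(z)$, $\delta:=\delta(z)$, and $z^+$ is the next iterate.

**Lemma 4.1.** *Let $z'\in\mathcal F$ satisfy $\nu:=\mu(z')/\mu<1$ and $M(Sx'+Xs')\ge(1-\eta)M(Xs)$, where $\eta\in\mathbb R$. Then $\lambda z+(1-\lambda)z'\in\mathcal L$ for every $\lambda\in[0,1]$ such that*

$$\nu+\lambda\eta\le\rho\lambda(1-\nu).\tag{3}$$

**Proof:** At this point the value of $\mu(\cdot)$ is $\omega\mu$, where $\omega:=\lambda+(1-\lambda)\nu\ge\lambda$. The vector of products is at least $\lambda^2Xs+\lambda(1-\lambda)(Sx'+Xs')$. So its mean $M$, divided by $M(Xs)$, is at least

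$$\begin{aligned}\lambda^2+\lambda(1-\lambda)(1-\eta)&=\omega-(1-\lambda)(\nu+\lambda\eta)\\&\ge\omega-\rho\omega(1-\lambda)(1-\nu)\\&=\omega\,(1-\rho(1-\omega))\ \ge\ \omega^{1+\rho}.\end{aligned}$$

The last step uses the concavity of $\omega^\rho$. Since $z$ is on the contour, the claim follows. □

**Corollary 4.1.** *Let $\mu^{\rm II}$ be the optimal value of $Q(q^{\rm II})$. Then*

$$\mu(z^+)\le\delta(2-\delta)\,\mu,\tag{4}$$

$$\mu(z^+)\le(5/\rho)\,\mu^{\rm II}.\tag{5}$$

**Proof:** We have $M(q^{\rm I})=2M(Xs)$, so Lemma 4.1 applies to the first direction with $\eta=-1$. We saw in Section 2 that $\nu\le\delta$ for this direction. Condition (3) holds for all $\lambda\in[\nu,1]$, and $\lambda=\nu$ gives $\omega=\nu(2-\nu)\le\delta(2-\delta)$. This proves (4).

For the second direction $\eta=\rho/2$. If $\nu>\rho/4$, then (5) follows from $\mu(z^+)\le\mu$. Otherwise $\nu\le1/4$, and (3) holds for all $\lambda\in[4\nu/\rho,1]$. The value $\lambda=4\nu/\rho$ gives $\omega\le5\nu/\rho$. □

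The next lemma shows that the second direction reaches across any sufficiently long range of duality gaps that contains no vertex. Put $\Gamma:=20n^2/\rho$.

**Lemma 4.2.** *Suppose no vertex $v$ of $\mathcal F$ has $\mu<\mu(v)\le\Gamma\mu$. Let $\mu_b$ be the largest value $\mu(v)\le\mu$ attained at a vertex. Then $\mu^{\rm II}\le\mu_b$.*

**Proof:** The number $\mu_b$ exists because $\mathcal F$ has an optimal vertex. Put $\mu_a:=\Gamma\mu$. The set $\{\tilde z\in\mathcal F:\mu_b\le\mu(\tilde z)\le\mu_a\}$ is a polytope. A vertex of it with $\mu_b<\mu(\tilde z)<\mu_a$ would be a vertex of $\mathcal F$, so there is none. Hence each point of this polytope is a convex combination of a feasible point at level $\mu_a$ and a feasible point at level $\mu_b$.

Apply this to $z$ and to the central point $\hat z$ with parameter $\hat\mu:=\mu_a/(4n)\ge\mu$:

$$z=\theta z^a+(1-\theta)z^b,\qquad \hat z=\hat\theta\hat z^a+(1-\hat\theta)\hat z^b.$$

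Comparing values of $\mu(\cdot)$ gives $\theta\le1/\Gamma$ and $\hat\theta\le1/(4n)$. We claim that

$$z':=(1-\rho/2)z^b+(\rho/2)\hat z^b$$

is feasible for $Q(q^{\rm II})$. Since $\mu(z')=\mu_b$, this will prove the lemma.

Fix $j$. We have

$$(\hat\theta\hat x^a_j)(\hat\theta\hat s^a_j)\le\frac{n\mu_a}{16n^2}=\frac{\hat x_j\hat s_j}{4}.$$

So $\hat\theta\hat x_j^a\le\hat x_j/2$ or $\hat\theta\hat s_j^a\le\hat s_j/2$. The two cases are symmetric, and we treat the first. In that case $\hat x_j^b\ge\hat x_j/2$. By (1),

$$x_j^a\hat s_j\le n(\mu_a+\hat\mu)\le5n^2\hat x_j\hat s_j,$$

and hence $x_j^a\le10n^2\hat x_j^b$. Therefore

$$x_j\le x_j^b+\theta x_j^a\le x_j^b+(\rho/2)\hat x_j^b .$$

It follows that $x'_j\ge(1-\rho/2)x_j$, and so $s_jx_j'+x_js_j'\ge(1-\rho/2)x_js_j$. □

We can now prove the main result.

**Theorem 4.1.** *Let $\psi$ be $\psi_\infty$ or $\psi_R$, let $0<\rho<1$, and let $z^0\in\mathcal F_o$ have $\delta(z^0)\le1/2$. Then the algorithm of Section 2 stops at an optimal solution after*

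$$O\!\left(\frac{mn\log2m}{\rho}\right)$$

*iterations, with an absolute implied constant. All nonoptimal iterates have the same potential, and the potential never exceeds this value between iterates.*

**Proof:** The last sentence holds by construction. By (2), all nonoptimal iterates have $\delta=2^{-\rho\tau}\le1/2$, and so $\tau\ge1/\rho$. On $(0,1/2]$ we have $\delta^2(2-\delta)^3\le27/32$, so $\delta(2-\delta)\le\delta^{1/3}$. Thus (4) gives

$$\tau(z^+)\ge(1+\rho/3)\,\tau(z),\tag{6}$$

where $\tau=\infty$ at optimal points. In particular, each stage contains at most $3/\rho+1\le4/\rho$ iterates.

Put $g:=\log_2\Gamma$. Call stage $p$ *early* if $2^p<2g$, and *busy* if one of the stages $p-1,p,p+1$ is occupied. Call it *free* if it is neither. Since $\tau\ge1/\rho$ and $\rho g\le\log_2(20n^2)+1$, only $O(\log n)$ early stages contain iterates. There are at most $3K$ busy stages.

Let $z$ be an iterate in a free stage $p$. Then $\tau(z)-g\ge2^{p-1}$, and stages $p-1$ and $p$ contain no vertex. So Lemma 4.2 applies, and (5) gives $\mu(z^+)\le\Gamma\mu_b$. If $\mu_b=0$, the algorithm stops. Otherwise a vertex with value $\mu_b$ lies in an occupied stage $p'>p$, and

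$$\tau(z^+)\ge2^{p'}-g\ge2^{p'-1}.$$

We charge $z$ to $p'$. Stages $p'-1$ and $p'$ are busy, so every later iterate in a free stage lies beyond stage $p'$. Hence no stage is charged twice, and the free stages contain at most $K+1$ iterates in all.

The number of iterations is therefore at most $(4/\rho)(3K+O(\log n))+K+1$. Proposition 3.1 completes the proof. □

**Remark 4.1.** If $1/2<\pi_0<1$, then by (2) and (4) each iteration multiplies $\delta$ by at most $\exp(-\rho(1-\pi_0)^2)$. So the bound grows by at most $\lceil\rho^{-1}(1-\pi_0)^{-2}\rceil$ iterations.

**Remark 4.2.** By (6), the duality gap falls to a fraction $\varepsilon$ of its initial value within $O(\rho^{-1}\log(2+\rho\log(1/\varepsilon)))$ iterations, in any dimension.

**Remark 4.3.** The proof uses only that the iterates lie on the contour and satisfy (4) and (5). So it also covers the greedy algorithm that always takes a step inside $\mathcal L$ with the smallest resulting gap. Exchanging the roles of $x$ and $s$ shows that $m$ can be replaced by $\min\{m,n-m\}$.

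## 5 A Framework for Lower Bounds: Max-Min Networks

A *network* with $N$ gates is a list of functions $u_{-1},u_0,u_1,\dots,u_N$ of a real variable $t$. The inputs are $u_{-1}(t)=t$ and $u_0(t)=0$. Each gate $v\ge1$ has the form

$$u_v=\max_{i\in I_v}(u_i+d_{vi})\qquad\text{or}\qquad u_v=\min_{i\in I_v}(u_i+d_{vi}),$$

where $I_v$ is a nonempty set of earlier indices and the $d_{vi}$ are constants. The network *computes* $u_N$.

Given $T>1$, the *depth* of a nonoptimal $z\in\mathcal F$ is the number $t$ with $x^Ts=T^{-t}$. Put $C:=4n(2n)^{2n}$.

**Lemma 5.1.** *Let $u$ be computed by a network with $N$ gates, and let $n\ge3N+3$ and $T>1$. There is an instance with $n$ variables and $\mathcal F_o\ne\emptyset$, together with a set $J$ of at least $n-3N-3$ indices, with the following property. If a segment in $\mathcal F$ contains points of depths $t_1<t<t_2$, then its point of depth $t$ satisfies*

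$$x_js_j/\mu\le C\,T^{-E}\quad\text{for all }j\in J,$$

*where*

$$E:=\min\{u(t)-u(t_1),\ (t_2-t)-(u(t_2)-u(t))\}.$$

**Proof:** Put $\xi_{-1}:=1$. Minimize $\xi_0$ over $\xi_0,\dots,\xi_N\ge0$ subject to

$$\xi_v\le\sum_{i\in I_v}T^{d_{vi}}\xi_i\quad\text{for each max gate }v,$$

$$\sum_{\text{min gates }v\,:\ i\in I_v}T^{-d_{vi}}\xi_v\le\xi_i\quad\text{for each }i\text{ that feeds a min gate}.$$

With the sign constraints these are at most $3N+3$ inequalities. Add copies of $\xi_N\ge0$ until there are exactly $n$, and let $J$ index the copies. Let $x$ be the vector of the $n$ slacks. It is an injective affine function of $\xi$, so the problem has the form $(P)$. Its optimal value is $0$.

For any $t$, the choice

$$\xi_v=(2n)^{-v}\,T^{u_v(t)-t}\qquad(0\le v\le N)\tag{7}$$

has objective value $T^{-t}$ and satisfies all the inequalities strictly. Indeed, at a max gate the maximizing term alone exceeds $\xi_v$. In a constraint of the second kind, each of the fewer than $n$ terms is at most $\xi_i/(2n)$. Conversely, induction on $v$ shows that every feasible point with $\xi_0\le T^{-t}$ satisfies

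$$\xi_v\le n^v\,T^{u_v(t)-t}.\tag{8}$$

So $(P)$ has an interior solution and a bounded optimal set. The latter implies that $(D)$ has an interior solution.

Since the optimal value is $0$, a pair of depth $t$ has $c^Tx\le T^{-t}$ and $-b^Ty\le T^{-t}$. Let $z$ be the point of depth $t$ on the segment, and let $j\in J$. Write $z$ as a convex combination of the points of depths $t_1$ and $t_2$. The weight of the first is at most $T^{t_1-t}$. Applying (8) at these two points gives

$$x_j\le n^N\left(T^{u(t_1)-t}+T^{u(t_2)-t_2}\right)\le2n^N\,T^{u(t)-t-E}.$$

Let $x'$ be the primal solution (7). Then $x_j's_j\le(x')^Ts=c^Tx'-b^Ty\le2n\mu(z)$. Hence $x_js_j/\mu\le2n\,x_j/x_j'\le CT^{-E}$. □

The size of this instance depends on the number of gates and not on the number of constants $d_{vi}$. We use this to store $k^2$ different shifts in $O(k)$ gates.

**Lemma 5.2.** *Let $0<a_0\le\sigma_1\le a_1\le\dots\le\sigma_{k^2}\le a_{k^2}$. A network with $5k+1$ gates computes a function $\varphi$ such that, for $1\le p\le k^2$ and $t\in[a_{p-1},a_p]$,*

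$$t-\sigma_p\le\varphi(t)\le\max\{t-\sigma_p,\ a_{p-1}\}.$$

**Proof:** For $1\le i,j\le k$ write $(i,j)$ for the index $(i-1)k+j$, and put $e_i:=a_{(i,k)}$. Define

$$G_j(t):=\max_i\left(\min\{t,e_i\}-\sigma_{(i,j)}\right),\qquad H_j(t):=\min_i\left(\max\{t,e_i\}-e_i+a_{(i,j)}\right),$$

and $\varphi:=\max_j\min\{G_j,H_j\}$. This takes $5k+1$ gates. Let $p=(i,j)$ and $t\in[a_{p-1},a_p]$. Then $e_{i'}\le a_{p-1}\le t$ for $i'<i$, and $t\le e_{i'}$ for $i'\ge i$.

For the lower bound, the $i$-th term gives $G_j(t)\ge t-\sigma_p$. In $H_j(t)$, the terms with $i'\ge i$ are at least $a_p\ge t$. The other terms are at least $t-a_{p-1}\ge t-\sigma_p$. So $\varphi(t)\ge t-\sigma_p$.

For the upper bound, first let $j'<j$. Then $H_{j'}(t)\le a_{(i,j')}\le a_{p-1}$. Now let $j'\ge j$. In $G_{j'}(t)$, the terms with $i'\ge i$ are at most $t-\sigma_p$, and the others are at most $a_{p-1}$. □

With this table we can fold on $k^2$ intervals at once.

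**Lemma 5.3.** *Let $h,k\ge1$ be integers, and put $a_p:=2^{hp}$. A network with at most $14hk$ gates computes a function $u$ such that, for $1\le p\le k^2$ and $t\in[2a_{p-1},a_p]$,*

$$t/2\le u(t)\le(t+a_{p-1})/2.$$

**Proof:** For $1\le l\le h$ let $\varphi_l$ be the function of Lemma 5.2 with $\sigma_p=2^{-l}a_p$. Define

$$r_0:=t,\qquad r_l:=\min\{r_{l-1},\ t-\varphi_l(r_{l-1})\},\qquad u:=r_h .$$

To carry out the subtraction, we keep with every function $f$ its complement $t-f$. The two inputs are complements of each other. The complement of a max gate is a min gate applied to complements, and vice versa. So $2h(5k+2)\le14hk$ gates suffice.

Fix $t\in[2a_{p-1},a_p]$. We show by induction that

$$t/2\le r_l\le\min\{t,\ t/2+2^{-l-1}a_p\}.$$

This is clear for $l=0$. For $l\ge1$ put $r:=r_{l-1}$ and $\sigma:=2^{-l}a_p$. Then $r\in[a_{p-1},a_p]$ and $r\le t/2+\sigma$. Lemma 5.2 gives $r-\sigma\le\varphi_l(r)\le t/2$. Hence

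$$t/2\le r_l\le\min\{r,\ t-r+\sigma\}\le(t+\sigma)/2 ,$$

and also $r_l\le r\le t$. The case $l=h$ is the lemma. □

Suppose Lemma 5.1 is applied to this function with $n\ge135hk$. Then $|J|\ge2n/3$. Moreover, if $t_1=t-\Delta$ and $t_2=t+\Delta$ lie in $[2a_{p-1},a_p]$, then

$$E\ge(\Delta-a_{p-1})/2.\tag{9}$$

## 6 Lower Bounds

In this section a *path* is a polygonal path in $\mathcal F$ that starts at a point $z^0$ with $(x^0)^Ts^0=1$ and ends when it first reaches an optimal solution. Its directions are arbitrary, and its corners need not lie on the contour. A path attains every nonnegative depth. The depths attained on one segment form an interval, which we say the segment *covers*.

The polytope $\{z\in\mathcal F:x^Ts=1\}$ contains a central point and boundary points. So it contains points with $\delta=1/2$, to which both Theorem 4.1 and the next theorem apply.

**Theorem 6.1.** *Let $\psi$ be $\psi_\infty$ or $\psi_R$. In each case below there is an instance with $n$ variables such that, for every $z^0$ with $(x^0)^Ts^0=1$ and $\delta(z^0)\ge1/2$, every path in $\mathcal L$ has at least the stated number of segments. The implied constants are absolute.*

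*(a) If $0<\rho<1$ and $n\ge42/(1-\rho)$, the number is $\Omega((1-\rho)^2n^2)$.*

*(b) If $0<\rho\le1/8$ and $n\ge270\lceil\log_2(4/\rho)\rceil$, the number is $\Omega\big(n^2/(\rho\log(1/\rho))\big)$.*

**Proof:** We use Lemma 5.1 with $T:=2C$, and put $\beta:=|J|/n$. A point of depth $t$ in $\mathcal L$ has $\delta\ge T^{-\rho t}/2$. All the ratios $x_js_j/\mu$ are at most $n\le C$, so Lemma 5.1 gives $\delta_\infty\le\delta_R\le CT^{-\beta E}$. Thus a segment in $\mathcal L$ that covers $t_1<t<t_2$ satisfies

$$\beta E\le\rho t+1.\tag{10}$$

(a) Put $k:=\lfloor(1-\rho)n/42\rfloor$. Take the function $\varphi$ of Lemma 5.2 with $a_p:=(8/(1-\rho))^p$ and $\sigma_p:=a_{p-1}$. Then $3N+3\le21k$, so $\beta\ge(1+\rho)/2$.

For $1\le p<k^2$ take $t_1=a_{p-1}$, $t=a_p$ and $t_2=2a_p$. Lemma 5.2 gives

$$\varphi(t_1)\le a_{p-1},\qquad\varphi(t)\ge a_p-a_{p-1},\qquad\varphi(t_2)\le a_p .$$

Hence $E\ge a_p-2a_{p-1}$, and

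$$\beta E\ge\tfrac{1+\rho}{2}\,a_p-2a_{p-1}=\rho a_p+2a_{p-1}>\rho t+1.$$

By (10), no segment covers $[a_{p-1},2a_p]$. So each segment covers at most two of the depths $a_0,\dots,a_{k^2}$, and there are at least $k^2/2$ segments.

(b) Put $h:=2\lceil\log_2(4/\rho)\rceil$ and $k:=\lfloor n/(135h)\rfloor$, and take the function of Lemma 5.3. Consider the disjoint intervals

$$W_p:=[4a_{p-1}/\rho,\ a_p],\qquad1\le p\le k^2 .$$

Define the *size* of an interval $[t_1,t_2]$ to be $\ln(t_2/t_1)$. Each $W_p$ has size at least $(h/2)\ln2>2$.

Suppose a segment covers $[t-\Delta,t+\Delta]\subseteq W_p$. From (9), (10) and $\beta\ge2/3$ we get

$$\Delta\le3\rho t+3+a_{p-1}\le3\rho t+4a_{p-1}\le4\rho t.$$

The size of this interval is therefore at most $\ln\frac{1+4\rho}{1-4\rho}\le16\rho\le2$. So no segment covers a whole $W_p$, and each segment meets at most two of these intervals. It covers a total size of at most $32\rho$ in them. The number of segments is thus at least

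$$\frac{k^2(h/2)\ln2}{32\rho}=\Omega\!\left(\frac{n^2}{\rho h}\right).\qquad\square$$

A constant potential step lets the potential fall and then rise back to its old value. We now show that, for $\psi_\infty$, a step without the rise can lose only a bounded amount of centrality.

**Lemma 6.1.** *Let $z,\tilde z\in\mathcal F_o$, and suppose that $\psi_\infty(\cdot\,;\rho)$ is nonincreasing along the segment from $z$ to $\tilde z$. Then*

$$\delta_\infty(\tilde z)\ge\left(\tfrac{1-\rho}{2}\right)^{n^2}\delta_\infty(z).$$

**Proof:** If $\mu(\tilde z)\ge\mu(z)$, then $\delta_\infty(\tilde z)\ge\delta_\infty(z)$. Otherwise parametrize the segment by $\mu$. Each product $x_js_j$ is a polynomial of degree at most two in $\mu$. So the segment splits into at most $n^2$ pieces, on each of which $\min_jx_js_j$ is a single such polynomial $f$.

On a piece $[\mu_1,\mu_2]$, the hypothesis says that $f'(\mu)\le(1+\rho)f(\mu)/\mu$. Put $\delta_i:=f(\mu_i)/\mu_i$. Since $f'$ is affine,

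$$\delta_2\mu_2-\delta_1\mu_1=(\mu_2-\mu_1)\frac{f'(\mu_1)+f'(\mu_2)}{2}\le(\mu_2-\mu_1)\delta_1+\frac{1+\rho}{2}\,\mu_2\delta_2 .$$

Hence $\delta_1\ge\frac{1-\rho}{2}\delta_2$. Multiplying over the pieces proves the lemma. □

**Theorem 6.2.** *Let $0<\rho<1$, $n\ge135$ and $h:=\lfloor n/135\rfloor$. There is an instance with $n$ variables on which a path has at least $(2^h-2)/6$ segments if it satisfies either of the following conditions.*

*(a) It starts with $\delta_\infty(z^0)\ge1/2$, its nonoptimal points are interior, and $\psi_\infty(\cdot\,;\rho)$ is nonincreasing along it.*

*(b) At each of its nonoptimal points, $x_js_j<2\mu$ for all $j$.*

**Proof:** Use Lemmas 5.1 and 5.3 with $k=1$ and

$$T:=C/\pi,\qquad\pi:=\tfrac13\left(\tfrac{1-\rho}{2}\right)^{n^22^h}.$$

We may assume that the path has at most $2^h$ segments. Then at each of its nonoptimal points some $j\in J$ has $x_js_j/\mu\ge\pi$. In case (a) this follows from Lemma 6.1. In case (b), the ratios $x_js_j/\mu$ sum to $n$, and the indices outside $J$ contribute at most $2n/3$. So some $j\in J$ has ratio at least $1/3$.

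If a segment covers $[t-\Delta,t+\Delta]\subseteq[2,2^h]$, then Lemma 5.1 gives $E\le1$, and (9) gives $\Delta\le3$. So each segment covers a part of $[2,2^h]$ of length at most $6$. □

**Remark 6.1.** The other two centrality measures in [Tu92] are one minus the two-norm, and one minus the infinity-norm, of the vector $(x_js_j/\mu-1)_j$. Their compatible potential functions are finite only where $x_js_j<2\mu$ for all $j$. So part (b) applies to their contours for every value of the potential parameter.

## 7 Conclusion

Of the four compatible potential functions in [Tu92], the two built on two-sided neighborhoods inherit the exponential lower bound for path following. The other two do not. Inside their contours, every linear program with interior solutions can be solved in a strongly polynomial number of steps, provided $1/\rho$ and $1/(1-\pi_0)$ are polynomially bounded. For fixed $\rho\in(0,1)$ and $\pi_0=1/2$ we determined the worst case up to a factor $O(\log n)$. Consequently, a superpolynomial lower bound for an algorithm based on $\psi_\infty$ or on the Tanabe-Todd-Ye function must use more than the fact that its trajectory stays in such a level set. For $\psi_\infty$, the constant potential rule can save exponentially many steps over every rule that keeps the potential nonincreasing along each step.

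Two questions remain open. The first is to close the logarithmic gaps between Theorems 4.1 and 6.1. The second is whether directions satisfying (4) and (5) can be computed by a small number of least-squares problems, without a general linear programming subroutine.
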